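Claude

*Autonomous unpublished manuscript*

*Article*

# Complex-Valued Multivariate Approximation by One Frozen Iterated Layer: Training the Parameter of the Half-Hyperbolic Tangent Function Is Enough

**Abstract:** We study multivariate neural networks (MNNs) obtained by iterating one residual layer activated by the parameterized half-hyperbolic tangent function. All weights and thresholds are frozen. Only the depth, an output bias, and one activation parameter $q$, common to all neurons and layers, may be chosen. For every $s\ge2$, we find an open set of layers on $\mathbb R^s$ with exactly $s$ neurons, almost all of which are universal: they approximate, with all derivatives, every orientation-preserving embedding of a box whose domain and range obey a prescribed size bound. Consequently, $d$ frozen neurons approximate complex-valued functions of $d\ge2$ variables in $L^p$, which fewer neurons cannot do even when fully trained, and $d+2$ frozen neurons approximate continuous ones uniformly. We also prove that a sufficiently wide random layer is almost surely universal when only its activation parameters are trained, at a width independent of the accuracy.

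**Keywords:** iterated approximation; parameterized half-hyperbolic tangent function; trainable activation function; complex-valued approximation; weight sharing; minimal width; random neural networks; Kronecker's theorem

**MSC:** 41A30; 41A63; 68T07; 93B05

## 1. Introduction

Many artificial neural networks (ANNs), from recurrent networks to looped language models, obtain their depth by applying one layer repeatedly. For approximation theory this raises a basic question: how much of the work usually done by many trainable neurons can be done by repetition?

In the classical theorems of Cybenko [1] and Hornik et al. [2], the number of neurons grows with the accuracy. Maiorov and Pinkus [3] kept it fixed by using a specially constructed sigmoid; see also Ismailov [4]. Anastassiou studied iterated neural network operators [5] and deformed activation functions [6]. In [7], Karateke treated complex-valued functions on a box with the activation

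$$\tilde\psi_q(t)=\frac{1-qe^{-\beta t}}{1+qe^{-\beta t}},\qquad q,\beta>0. \tag{1}$$

The error bound obtained there for an $r$-fold iterate is $r$ times the bound for one step, so it shows no gain from depth. However, [7] also singles out an iterated MNN in which all layers share their weights, and it suggests that training the activation should improve accuracy. We show that these two ideas together suffice for universal approximation.

Shared layers of fixed size have been studied mainly for ReLU. In [8], Zhang, Lu and Zhao obtained $L^p$ approximation in $d$ variables by repeating a block of width $69d+48$ on $\mathbb R^{5d+5}$. In [9], Liang and Chen found the sharp uniform rate with blocks of width $108d+42$. In [10], Abadie, Hutter and Bölcskei constructed, for each continuous function on an interval, one recurrent network converging to it; see also [11]. In these works the weights depend on the target. Bournez, Cohen and Wurm [12] designed a fixed network that reads a code of the target. Cai [13] approximated all orientation-preserving diffeomorphisms with $O(d^2)$ fixed maps, composed in an order that depends on the target. The optimal $L^p$ width $d$ is known when all layers are trained separately [14,15]. For random weights with trained biases, Williams et al. [16] proved universality at a width that grows with the accuracy.

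We consider the residual form of the architecture in [7], with $s$ neurons on $\mathbb R^s$:

$$N_q(x)=x+k_0+\sum_{i=1}^{s}k_i\,\tilde\psi_q(\langle w_i,x\rangle+\omega_i),\qquad N_q^{(m)}=N_q\circ N_q^{(m-1)}. \tag{2}$$

Our main result, Theorem 3, gives an open set of weights, almost all of which make the maps $N_q^{(m)}+c$ universal as only $q$, $m$ and the output bias $c$ vary. Thus the optimal width is reached by one frozen layer, with generic weights and with no extra coordinate in which a program could be stored. In the plane, two neurons suffice. Unlike [8–11], we obtain no rate of convergence.

The mechanism is as follows. For large $q$, the orbit of a box follows a large polygonal spiral along which the neurons are saturated. At each corner, one neuron changes sign and deforms the box. The deformation depends on the fractional part of the arrival time. These fractional parts can all be prescribed by the single number $q$, and the deformations generate every embedding.

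Several ingredients have precedents. Irrational windings were used for network approximation in [13,17], and our positive-density statement is modeled on Voronin's theorem [18]. Phase-dependent transition maps are familiar as Lavaurs maps [19] and separatrix maps [20]. We use the control theory of Jurdjevic and Sussmann [21] and the Lie algebra method of Andersén and Lempert [22]; compare [23]. Turaev [24] showed that Baire-generic diffeomorphisms in certain open sets have iterates approximating all dynamics after changes of coordinates. Here the family is finite-dimensional and the coordinates are fixed.

The paper is organized as follows. Section 2 collects background material. Section 3 constructs the crossing operators and the open set of layers. Section 4 proves the approximation results, and Section 5 discusses their scope.

## 2. Preliminaries

Throughout, $s\ge2$, $\mathbf 1=(1,\dots,1)$, and $e_i$ are the coordinate vectors. We write $B_R$ for the closed ball of radius $R$ about $0$, and $GL^+$ for the group of real $s\times s$ matrices with positive determinant. Powers of maps denote iterates.

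Convergence of smooth maps means uniform convergence of all derivatives on compact sets. This topology is metrizable, and composition is continuous in it. An *embedding* of a compact convex set is a map that is smooth and injective, with positive Jacobian, on a neighborhood of that set.

Put $\sigma(t)=\tanh(t/2)$, so that $\tilde\psi_q(t)=\sigma(\beta t-\ln q)$. Changing $q$ therefore shifts all thresholds equally. We have $|\sigma|<1$, $0<\sigma'\le\sigma'(0)=\frac12$, and

$$|(\sigma\mp1)^{(r)}(t)|\le C_re^{\mp t},\qquad t\in\mathbb R,\ r\ge0. \tag{3}$$

The Fourier transform $2\pi\xi/\sinh(\pi\xi)$ of $\sigma'$ has no real zeros. Hence, for $\alpha\ne0$,

$$\theta\mapsto\sum_{k\in\mathbb Z}\sigma'(\theta+k\alpha)\quad\text{is nonconstant and has mean }2/|\alpha|. \tag{4}$$

**Theorem 1** (Kronecker–Weyl, see [25]). *Let $d_1,\dots,d_J$ be linearly independent over $\mathbb Q$, and let $O\subset\mathbb R^J/\mathbb Z^J$ be open and nonempty. Then the set of $L>0$ with $(Ld_1,\dots,Ld_J)\in O$ has positive lower density.*

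**Lemma 1.** *Let $X\subset X'$ be closed balls in the interior of a closed ball $B$. Let $G_{\nu,k},H_{\nu,k}$, $1\le k\le m_\nu$, be smooth self-maps of $\mathbb R^s$ such that, for every $r$,*

$$\sup_\nu\sum_k\|H_{\nu,k}-\mathrm{id}\|_{C^r(B)}<\infty,\qquad \lim_{\nu\to\infty}\sum_k\|G_{\nu,k}-H_{\nu,k}\|_{C^r(B)}=0.$$

*Suppose that every $H_{\nu,k}\circ\dots\circ H_{\nu,1}$ maps $X$ into $X'$. Then $G_{\nu,m_\nu}\circ\dots\circ G_{\nu,1}-H_{\nu,m_\nu}\circ\dots\circ H_{\nu,1}\to0$ in every $C^r(X)$.*

**Proof.** While both orbits remain in $B$, the discrete Gronwall inequality bounds their distance by

$$\exp\Big(\sum_k\|H_{\nu,k}-\mathrm{id}\|_{C^1(B)}\Big)\sum_k\|G_{\nu,k}-H_{\nu,k}\|_{C^0(B)}.$$

Thus they remain in $B$ for large $\nu$, and the case $r=0$ follows. Let $P_k$ be a partial composition from either family, and let $\delta_k$ be the $C^r(B)$ distance of its last factor from the identity. The chain rule gives

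$$\|D^rP_k\|\le(1+\delta_k)\|D^rP_{k-1}\|+C_r\delta_k\Big(1+\sum_{1\le l<r}\|D^lP_{k-1}\|\Big)^r.$$

By induction on $r$, both compositions are bounded in every $C^r(X)$. The Arzelà–Ascoli theorem completes the proof. $\square$

**Remark 1.** Let $Y$ be a complete smooth vector field with time-one map $\exp Y$. If $Y_\nu\to Y$ and $\delta_\nu\to0^+$, then Lemma 1 with $H_{\nu,k}=\exp(\delta_\nu Y)$ gives

$$(\mathrm{id}+\delta_\nu Y_\nu)^{\lfloor1/\delta_\nu\rfloor}\to\exp Y. \tag{5}$$

Let $\mathcal D$ be the group of time-one maps of smooth, time-dependent, compactly supported vector fields that vanish at $0$.

**Lemma 2.** *Let $X$ be compact and convex with $0\in X$. Every embedding $f$ of $X$ with $f(0)=0$ agrees on $X$ with an element of $\mathcal D$.*

**Proof.** On a convex neighborhood of $X$, join $f$ to $Df(0)$ by $f(tx)/t$, and join $Df(0)$ to $I$ in $GL^+$. Parametrize this isotopy smoothly. Its velocity field vanishes at $0$ and can be cut off outside a neighborhood of the track of $X$. $\square$

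## 3. Crossing Operators of the Iterated Layer

Let $W$ have rows $w_i$, and let $K$ have columns $k_1,\dots,k_s$. The substitution $z=\beta(Wx+\omega)-(\ln q)\mathbf 1$ turns (2) into

$$F(z)=z+b+A\sigma(z),\qquad A=\beta WK,\quad b=\beta Wk_0, \tag{6}$$

where $\sigma$ acts coordinatewise. The parameter $q$ now affects only the starting point.

**Definition 1.** The pair $(A,b)$ is *cyclic* if there are times $0=t_0<t_1<\cdots$, sign vectors $\chi^j=\chi^{j+2s}\in\{\pm1\}^s$, and a continuous path $\zeta$ with $\zeta(0)=-\mathbf 1$, such that:

- on $(t_j,t_{j+1})$, the path lies in the open orthant with signs $\chi^j$ and has velocity $v_j=b+A\chi^j$;
- for $j\ge1$, exactly one coordinate $i_j$ of $\zeta(t_j)$ vanishes, and it changes sign at $t_j$;
- $i_1=1$, and every index occurs among the $i_j$.

The pair is *nonresonant* if, in addition, the durations $d_j=t_j-t_{j-1}$, $j\ge1$, are linearly independent over $\mathbb Q$.

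At the $j$-th crossing, the speeds $\alpha^-=(v_{j-1})_{i_j}$ and $\alpha^+=(v_j)_{i_j}$ are nonzero and have a common sign $\kappa$. Moreover, $A_{i_ji_j}=\kappa(\alpha^+-\alpha^-)/2$.

**Lemma 3.** *Let $\alpha^\pm$ have a common sign $\kappa$, and put $\gamma=\kappa(\alpha^+-\alpha^-)/2$. For $a\in\mathbb R^s$ with $a_i=\gamma$, define*

$$H_k(y)=y+\phi_k(y_i)a,\qquad \phi_k(t)=\begin{cases}\sigma(t+k\alpha^-)+\kappa,&k<0,\\ \sigma(t+k\alpha^+)-\kappa,&k\ge0.\end{cases}$$

*The maps $H_{n'}\circ\dots\circ H_{-n}$, with $n\ge0$ and $n'\ge-n$, are uniformly bounded on bounded sets. As $n,n'\to\infty$, they converge to $y\mapsto y+\Phi(y_i)a$. The smooth function $\Phi$ depends only on $(\alpha^-,\alpha^+)$, it does so continuously, and $\Phi'$ has period $|\alpha^-|$.*

**Proof.** Let $y^{-n}=y$ and $y^{k+1}=H_k(y^k)$. Put $u_k=y_i^k+k\alpha^-$ for $k\le0$ and $u_k=y_i^k+k\alpha^+$ for $k\ge0$. Then

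$$u_{k+1}=\Theta(u_k),\qquad \Theta(u)=u+\tfrac12(\alpha^-+\alpha^+)+\gamma\sigma(u),$$

so $u_{k+1}-u_k$ lies between $\alpha^-$ and $\alpha^+$.

By (3), each derivative of $\phi_k$ decays exponentially in $|k|$ on bounded sets. For bounded $y$, there is therefore an $n_0$ such that the steps with $k<-n_0$ move the orbit by at most $1$ in total. Each of the next $n_0$ steps moves it by at most $2|a|$. Hence $u_0$ is bounded, $\kappa u_k$ grows linearly for $k\ge0$, and the remaining displacements $|\sigma(u_k)-\kappa||a|$ have a bounded sum.

For $n,n'\ge0$, the composition equals $y+\Phi_{n,n'}(y_i)a$, where

$$\Phi_{n,n'}(\theta)=\sum_{l=0}^{n+n'}\sigma\big(\Theta^l(\theta-n\alpha^-)\big)+\kappa(n-n'-1). \tag{7}$$

This function does not depend on the other coordinates of $a$, so we may take one of them to be $1$. Lemma 1, with missing factors replaced by the identity, shows that the compositions form a Cauchy family. All the bounds are locally uniform in $\alpha^\pm$, so the same lemma gives continuity in $\alpha^\pm$. Finally, $\Phi_{n,n'}(\theta+\alpha^-)=\Phi_{n-1,n'+1}(\theta)+2\kappa$, which gives the periodicity of $\Phi'$. $\square$

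When $\gamma=0$, formula (7) shows that $\Phi'$ is the function in (4).

**Definition 2.** For a cyclic pair, let $\Phi_j$ be the function of Lemma 3 at the $j$-th crossing. The *crossing operator* with phase $\theta$ is

$$T_{j,\theta}(x)=x+\big(\Phi_j(\theta+x_{i_j})-\Phi_j(\theta)\big)Ae_{i_j}.$$

A *word* is a map $T_{J,\theta_J}\circ\dots\circ T_{1,\theta_1}$, where $J$ is a positive multiple of $2s$. Words fix $0$ and are closed under composition.

The next result shows that one parameter selects all the phases.

**Proposition 1.** *Let $(A,b)$ be cyclic and nonresonant, let $z_0\in\mathbb R^s$, and let $\mathcal N$ be a neighborhood of a word $U$. For a set of $L>0$ of positive lower density, there is an $m$ such that the map*

$$x\mapsto F^m(z_0+x-L\mathbf 1)-F^m(z_0-L\mathbf 1) \tag{8}$$

*belongs to $\mathcal N$.*

**Proof.** Let $U$ have phases $\theta_1,\dots,\theta_J$. Starting from $y^0=z_0$, define

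$$\xi_j=\theta_j-y^{j-1}_{i_j},\qquad S_j(y)=y+\Phi_j(y_{i_j}+\xi_j)Ae_{i_j},\qquad y^j=S_j(y^{j-1}).$$

Then $S_J\circ\dots\circ S_1(z_0+x)=y^J+U(x)$. The triangular system

$$\sum_{l\le j}\tau_l\,(v_{l-1})_{i_j}=\xi_j,\qquad 1\le j\le J,$$

has nonzero diagonal entries, and so has a solution $\tau$.

Let $L\to\infty$ along any sequence for which there are integers $D_j$ with $D_j-Ld_j\to\tau_j$. Put $n_0=0$, $n_j=D_1+\dots+D_j$, and

$$n_{J+1}=m=\lfloor L(t_J+t_{J+1})/2\rfloor.$$

Define $\bar z_0=-L\mathbf 1$ and $\bar z_{n+1}=\bar z_n+v_j$ for $n_j\le n<n_{j+1}$. Then

$$\bar z_n=L\zeta(n/L)+O(1),\qquad \bar z_{n_j}=L\zeta(t_j)+\sum_{l\le j}\tau_lv_{l-1}+o(1)\quad(j\le J).$$

In particular, $(\bar z_{n_j})_{i_j}\to\xi_j$. Moreover, $F^m(y-L\mathbf 1)-\bar z_m=G_{m-1}\circ\dots\circ G_0(y)$, where

$$G_n(y)=y+A\big(\sigma(\bar z_n+y)-\chi^j\big),\qquad n_j\le n<n_{j+1}.$$

Cut $\{0,\dots,m-1\}$ into $J$ blocks at the midpoints between $n_1,\dots,n_J$. In block $j$, every coordinate $l\ne i_j$ satisfies $\chi_l^j(\bar z_n)_l\ge L/C$. By (3), these neurons contribute $O(Le^{-L/C})$ in total, in each $C^r$ norm on bounded sets.

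Coordinate $i_j$ of $\bar z_{n_j+k}$ equals $\xi_j+o(1)+k\alpha^\pm$. Here the superscript is the sign of $k$, and the $o(1)$ term does not depend on $k$. Let $H_k$ be as in Lemma 3, with $a=Ae_{i_j}$. Up to the contribution just estimated, $G_{n_j+k}(y)$ differs from $H_k(y+\xi_je_{i_j})-\xi_je_{i_j}$ by $o(1)e^{-|k|/C}$ in the same norms. By Lemmas 1 and 3, the composition over block $j$ tends to $S_j$. Hence (8) tends to $U$.

The sequence was arbitrary. Thus (8) lies in $\mathcal N$ whenever $L$ is large and $(Ld_j)_j$ is close enough to $-\tau$ modulo $\mathbb Z^J$. Theorem 1 finishes the proof. $\square$

We next study the derivatives of words at $0$. Put $E_{il}=Ae_ie_l^T$, so that $E_{il}E_{pk}=A_{lp}E_{ik}$.

**Definition 3.** Let $I_j$ be the set of *slopes* $c$ in the interior of $\Phi_j'(\mathbb R)$ with $1+cA_{i_ji_j}>0$. Let $\mathcal S=\mathcal S(A,b)$ be the semigroup of products

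$$(I+c_JE_{i_Ji_J})\cdots(I+c_1E_{i_1i_1}),\qquad c_j\in I_j,\quad J\in2s\mathbb N. \tag{9}$$

Each product is the derivative at $0$ of a word. The pair is *controllable* if $\mathcal S=GL^+$.

By Lemma 3, a compact subset of $I_j$ remains in $I_j$ under small changes of $(A,b)$ that preserve the sign vectors. Closures of $\mathcal S$ are taken in $GL^+$.

**Lemma 4.** *Suppose that all pairs near $(A,b)$ are cyclic with the same sign vectors, that $A$ is invertible, and that $A_{1l}A_{l1}\ne0$ for $1\le l\le s$. Suppose also that $g^{-1}\in\overline{\mathcal S}$ for some $g\in\mathcal S$. Then all pairs near $(A,b)$ are controllable. Moreover, there is an $M\ge1$ such that each of them has words $U_\pm$ with*

$$DU_\pm(0)=2^{\pm1}I,\qquad \|D^2U_\pm\|\le M\ \text{ on }\mathbb R^s. \tag{10}$$

**Proof.** The set $G=\overline{\mathcal S}\cap\overline{\mathcal S}^{\,-1}$ is a closed subgroup. The matrices $I+cE_{ii}$ with $1+cA_{ii}>0$ are exactly the matrices $\exp(tE_{ii})$.

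Write $g$ as in (9), and let $g_j$ be the product of its rightmost $j-1$ factors. Varying $c_j$ shows that $g\,g_j^{-1}\exp(tE_{i_ji_j})g_j\in\mathcal S$ for small $|t|$. Hence $g_j^{-1}\exp(tE_{i_ji_j})g_j\in G$ for all $t$. By induction on $j$, we get $g_j\in G$ and $\exp(tE_{i_ji_j})\in G$. Thus the Lie algebra of $G$ contains every $E_{ii}$. The identities

$$[E_{11},E_{ll}]=A_{1l}E_{1l}-A_{l1}E_{l1},$$
$$[E_{11},[E_{11},E_{ll}]]=A_{11}(A_{1l}E_{1l}+A_{l1}E_{l1})-2A_{1l}A_{l1}E_{11},$$
$$[E_{i1},E_{1l}]=A_{11}E_{il}-A_{li}E_{11}$$

show that it contains all the $E_{il}$. These form a basis of the matrices, so $\mathcal S$ is dense in $GL^+$.

Now consider $P_{n+1}\cdots P_1$ with $P_l\in\mathcal S$, and put $\tilde g_l=P_l\cdots P_1$. Its derivative with respect to the first slope of $P_{l+1}$ is, after left translation, a nonzero multiple of $\tilde g_l^{-1}E_{11}\tilde g_l$. The conjugates of $E_{11}$ are the rank-one matrices of trace $A_{11}\neq0$, and they span all matrices. By density, we can choose the $P_l$ so that (9) is a submersion in the slopes. Its values at nearby slopes fill an open set $O\subset\mathcal S$.

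Multiplying by an element of $\mathcal S\cap O^{-1}$ gives slopes at which (9) equals $I$ and is a submersion. By the implicit function theorem, products of this length cover a fixed neighborhood of $I$, for all pairs near $(A,b)$. The powers of this neighborhood exhaust $GL^+$. In particular, $2^{\pm1}I$ are reached with a bounded number of factors. Since $\Phi_j'$ and $\Phi_j''$ are bounded, locally uniformly in the pair, (10) follows. $\square$

We first verify the hypotheses in the plane.

**Lemma 5.** *Let $s=2$, $b=0$, and*

$$-A_{12}>|A_{11}|,\qquad A_{21}>|A_{22}|. \tag{11}$$

*(i) All pairs near $(A,0)$ are cyclic with the same sign vectors. For $(A,0)$, there is a $\mu>0$ with $\zeta(t_{j+2})=-\mu\zeta(t_j)$ for $j\ge1$. If the entries of $A$ are algebraically independent over $\mathbb Q$, then so are $d_1,d_2,d_3,\mu$, and the pair is nonresonant.*

*(ii) There are such matrices, with arbitrarily small norm and $\mu>1$, to which Lemma 4 applies.*

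*(iii) If $A_{11}A_{22}<0$, then Lemma 4 applies to $(hA,0)$ for all large $h$.*

**Proof.** (i) Put $P_\pm=-A_{12}\pm A_{11}>0$ and $Q_\pm=A_{21}\pm A_{22}>0$. In the quadrants $(-,-)$ and $(+,-)$, the velocities are $(P_-,-Q_+)$ and $(P_+,Q_-)$. In the opposite quadrants they are the negatives of these. Thus the path turns counterclockwise, and this persists under perturbation. Direct computation gives

$$d_1=\frac1{P_-},\qquad d_2=\frac{1+Q_+/P_-}{Q_-},\qquad d_3=\frac{P_+}{P_-}d_2,\qquad \mu=\frac{P_+Q_+}{P_-Q_-}.$$

From these four numbers we recover $P_-$, $P_+$, $Q_+/Q_-$ and $Q_-$, in this order, by rational operations. This proves their algebraic independence. The durations are $d_1$ and the numbers $\mu^kd_2,\mu^kd_3$ with $k\ge0$, which are then linearly independent.

For (ii) and (iii), it suffices to have $A_{11}\ne0$ and positive slopes $c_1\in I_1\cap I_3$, $c_2\in I_2\cap I_4$ with

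$$(1+c_1A_{11})(1+c_2A_{22})=1,\qquad c_1c_2\det A<4. \tag{12}$$

Indeed, (11) gives $\det A>0$. The matrix $(I+c_2E_{22})(I+c_1E_{11})$ then has determinant $1$ and trace $2-c_1c_2\det A\in(-2,2)$, so it is conjugate to a rotation. Its square $g$ belongs to $\mathcal S$, and $g^{-1}$ is a limit of positive powers of $g$.

(ii) Fix any $h>0$. By (4), some $c\in(0,2/h)$ is interior to the range of $\sum_k\sigma'(\theta+kh)$. Take

$$A=\begin{pmatrix}\eta&-h\\ h&-\eta/(1+c\eta)\end{pmatrix}.$$

At $\eta=0$, and hence for small $\eta>0$, the slope $c$ belongs to every $I_j$. For small $\eta$, (12) holds with $c_1=c_2=c$. Finally, $P_+Q_+-P_-Q_-=2h\operatorname{tr}A>0$, so $\mu>1$.

(iii) A crossing for $hA$ has speeds $h\alpha^\pm$. By (7),

$$\Phi'(\theta)=\lim_{n,n'\to\infty}\sum_{k=-n}^{n'}\sigma'(u_k)\prod_{-n\le l<k}\big(1+h\gamma\sigma'(u_l)\big).$$

Let $\theta=0$ or $\theta=h\alpha^-/2$. By (3) and induction on $k$, we have $u_k=\theta+kh\alpha^-+O(he^{-h/C})$ for $k\le0$, uniformly in $n$. The later increments lie between $h\alpha^-$ and $h\alpha^+$. Hence $|u_k|\ge h(|k|+1)/C$, except when $k=\theta=0$.

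It follows that $\Phi'(0)\to\frac12$ and $h\Phi'(h\alpha^-/2)\to0$ as $h\to\infty$. So, for fixed $u>0$, the slope $u/h$ is eventually interior to $\Phi'(\mathbb R)$. Since $A_{11}A_{22}<0$, there are arbitrarily small $u,u'>0$ with $(1+uA_{11})(1+u'A_{22})=1$. Then (12) holds for $hA$ with $c_1=u/h$ and $c_2=u'/h$. $\square$

**Proposition 2.** *For every $s\ge2$ and $\eta_0>0$, there is an open set $\mathcal U$ of cyclic controllable pairs, meeting $\{b=0\}$, with the following properties.*

*(i) On $\mathcal U$ we have $\|A\|<\eta_0$ and $A_{11}\ne0$, and (10) holds with one constant $M$.*

*(ii) The durations are rational functions of $(A,b)$ with rational coefficients, homogeneous of degree $-1$. These functions are linearly independent over $\mathbb Q$, even after setting $b=0$.*

**Proof.** For fixed sign vectors, rationality and homogeneity follow from the recursion

$$d_j=-\zeta(t_{j-1})_{i_j}/(v_{j-1})_{i_j},\qquad \zeta(t_j)=\zeta(t_{j-1})+d_jv_{j-1}.$$

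For the independence, it suffices to find one nonresonant pair with $b=0$ and these sign vectors. Lemmas 4 and 5 therefore settle the case $s=2$. Let $s\ge3$.

*Step 1: a degenerate pair.* By Lemmas 4 and 5, there is a controllable planar matrix $\hat A$ satisfying (11), with small norm, $\mu>1$, and algebraically independent entries. Let $\hat\zeta$ and $\hat d_j$ be its path and durations. Cut the second leg into pieces of durations $d_2,\dots,d_s$, chosen so that $\hat d_1,d_2,\dots,d_s,\hat d_3,\mu$ are algebraically independent.

The cut points lie in the quadrant $(+,-)$. They therefore lie on distinct lines

$$(1-\lambda_l)z_1+\lambda_lz_2=0,\qquad \lambda_l\in(0,1),\quad 3\le l\le s.$$

We may also require $(1-\lambda_l)\hat A_{11}+\lambda_l\hat A_{21}\ne0$. Let $\Gamma$ be the $s\times2$ matrix with rows $(1,0)$, $(0,1)$ and $(1-\lambda_l,\lambda_l)$. Put

$$A^0=[\,\Gamma\hat A\ \ 0\,],\qquad V=\operatorname{im}\Gamma,\qquad V'=\operatorname{span}(e_3,\dots,e_s).$$

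Since $\Gamma\mathbf 1=\mathbf 1$, the pair $(A^0,0)$ is cyclic with path $\Gamma\hat\zeta$. Its durations are $\hat d_1$ and the numbers $\mu^kd_2,\dots,\mu^kd_s,\mu^k\hat d_3$, so it is nonresonant.

*Step 2: persistence.* Put $\Sigma=\{z_1=0\}$ and $z^*=\zeta(t_1)$. For nearby pairs, a path starting in $\Sigma$ near $z^*$ makes the same $2s$ crossings. By homogeneity, this holds on a cone about $z^*$. The return map $\Pi$ is a composition of the linear maps $z\mapsto z-z_{i_j}v_{j-1}/(v_{j-1})_{i_j}$.

At $(A^0,0)$, we have $\Pi z^*=\mu^2z^*$ and $\Pi z-z\in V\cap\Sigma=\mathbb Rz^*$. Hence $\Sigma=\mathbb Rz^*\oplus\Sigma'$, where $\Pi$ is the identity on $\Sigma'$. Since $\mu>1$, each narrow cone

$$\{tz^*+y:\ t>0,\ y\in\Sigma',\ |y|\le\delta t\}$$

is mapped into its own interior. This persists for nearby pairs, and their first legs end in the cone. Thus all pairs near $(A^0,0)$ are cyclic with the same sign vectors.

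*Step 3: a limiting semigroup.* Define $A^\eta$ by keeping the first two columns of $A^0$ and setting

$$A^\eta e_l=\eta(A^0e_1+e_l),\qquad l\ge3.$$

For $\eta>0$, this matrix is invertible, and $A^\eta_{1l}A^\eta_{l1}\ne0$ for all $l$. For $l\ge3$, we have $E_{ll}=\eta Y_l$ with $Y_l=(A^0e_1+e_l)e_l^T$.

At $\eta=0$, neurons $1$ and $2$ have their planar slope intervals, and the other intervals are nonempty by (4). Hence $\mathcal S(A^0,0)$ is the group $\mathcal H=GL^+(V)\times\{I_{V'}\}$. The set

$$\mathcal S_0=\{g\in GL^+:\ \operatorname{dist}(g,\mathcal S(A^\eta,0))\to0\text{ as }\eta\to0^+\}$$

is a closed semigroup containing $\mathcal H$. The set $\mathfrak c=\{Z:\exp(tZ)\in\mathcal S_0\text{ for all }t\ge0\}$ is a closed cone, invariant under conjugation by $\mathcal H$. Also, $\mathfrak l=\mathfrak c\cap(-\mathfrak c)$ is the Lie algebra of the closed group $\mathcal S_0\cap\mathcal S_0^{-1}$.

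Choose slopes $c$ whose product is $I$ at $\eta=0$. For $A^\eta$, the product is $I+\eta Z(c)+O(\eta^2)$. Raising it to the power $\lceil t/\eta\rceil$ shows that $Z(c)\in\mathfrak c$.

Let $\pi,\pi'$ be the projections associated with $V\oplus V'$. Conjugate $Z(c)$ by $t\pi+\pi'\in\mathcal H$, normalize by a positive factor, and let $t\to\pm\infty$ or $t\to0^\pm$. This gives $\pi Z(c)\pi'\in\mathfrak l$ and $\pi'Z(c)\pi\in\mathfrak l$.

Changing one slope of a neuron $l\ge3$ keeps the product equal to $I$ at $\eta=0$. It changes $Z(c)$ by a nonzero multiple of an $\mathcal H$-conjugate of $Y_l$. Therefore $\mathfrak l$ contains

$$\pi Y_l\pi'=(A^0e_1)e_l^T\pi',\qquad \pi'Y_l\pi=e_le_l^T\pi.$$

Here $A^0e_1\ne0$ and $e_l^T|_V\ne0$. Conjugation by $\mathcal H$ shows that $\mathfrak l$ contains both off-diagonal blocks of $V\oplus V'$. These blocks and $\mathfrak{gl}(V)$ generate all matrices. Thus $\mathcal S_0=GL^+$.

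*Step 4: a fixed $\eta>0$.* Let $O$ be a compact neighborhood of $I$ in $GL^+$. By compactness, there are $g_1,\dots,g_n\in GL^+$ such that every $P\in O$ has $g_lP\in\operatorname{int}O$ for some $l$. This property is stable under small changes of the $g_l$. By Step 3, we may take all $g_l\in\mathcal S(A^\eta,0)$ for a small $\eta>0$.

There is then an infinite sequence $P_k=g_{l_k}\cdots g_{l_1}$ in $O$. Choose a convergent subsequence $P_{k_\nu}$ with $k_{\nu+1}\ge k_\nu+2$ and with $l_{k_\nu+1}=l$ constant. The matrices $P_{k_{\nu+1}}P_{k_\nu}^{-1}g_l^{-1}$ belong to $\mathcal S(A^\eta,0)$ and tend to $g_l^{-1}$. So Lemma 4 applies, and a small neighborhood of $(A^\eta,0)$ serves as $\mathcal U$. $\square$

## 4. Approximation Results

We first show that control of the first derivative yields control of the whole map, on a ball whose radius does not depend on the target or the accuracy.

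**Theorem 2.** *Let $(A,b)$ be cyclic and controllable, with $A_{11}\ne0$. Let $M$ satisfy (10), and put $\rho=1/(128M)$. Let $X\subset B_\rho$ be compact and convex with $0\in X$ and nonempty interior. Then every embedding $f:X\to B_\rho$ with $f(0)=0$ is a limit of words in every $C^r(X)$.*

**Proof.** For a diffeomorphism $g$, let $g_*$ denote its action on vector fields. We use the following observation.

$(*)$ If a $GL^+$-invariant linear space contains a field $\ell(x)^nv$, with $\ell$ linear and $\ell(v)\ne0$, then it contains every homogeneous polynomial field of degree $n$.

Indeed, all such fields are conjugate up to scalar factors, and they span the homogeneous fields of degree $n$.

*Step 1: quadratic parts.* Let $\mathcal Q$ be the set of quadratic parts of words $U(x)=x+Q(x)+O(|x|^3)$. It is closed under addition. Hence the closure $\mathcal C$ of $\{Q/n:Q\in\mathcal Q,\ n\in\mathbb N\}$ is a convex cone.

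For $g\in GL^+$, take words $U'$ and $U''$ with derivatives $g$ and $g^{-1}$ at $0$. The quadratic part of $U'\circ U^n\circ U''$ is $n\,g_*Q$ plus a term independent of $n$. Thus $\mathcal C$ is $GL^+$-invariant.

The average $\bar Q$ of $g_*Q$ over $SO(s)$ vanishes. To see this, rotate by $\pi$ in a plane containing $x$ and $\bar Q(x)$, which gives $\bar Q(x)=\bar Q(-x)=-\bar Q(x)$. Hence every linear functional that is nonnegative on $\mathcal C$ vanishes on it. By separation, $\mathcal C$ is a linear space.

By Sard's theorem, some $c\in I_1$ is a regular value of $\Phi_1'$. Since $\Phi_1'$ is periodic, there are phases $\theta_\pm$ with $\Phi_1'(\theta_\pm)=c$ and $\pm\Phi_1''(\theta_\pm)>0$. By controllability, we can complete both $T_{1,\theta_\pm}$, using the same further factors, to words with derivative $I$. Their quadratic parts differ by

$$\frac{\Phi_1''(\theta_+)-\Phi_1''(\theta_-)}{2(1+cA_{11})}\,x_1^2\,Ae_1.$$

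Since $A_{11}\ne0$, observation $(*)$ shows that $\mathcal C$ contains all quadratic fields.

*Step 2: rescaled words.* Let $\mathcal G$ consist of the smooth maps $g$ for which there are words $U_\delta$ with

$$\delta^{-1}U_\delta(\delta\,\cdot)\to g\qquad(\delta\to0^+).$$

This is a semigroup containing $GL^+$, and it is closed by a diagonal argument.

Let $Q$ be a complete quadratic field. By Step 1, there are words $\tilde U_\nu$ with derivative $I$ and quadratic parts $n_\nu Q_\nu$, where $Q_\nu\to Q$. Write

$$\delta^{-1}\tilde U_\nu(\delta\,\cdot)=\mathrm{id}+n_\nu\delta\,Y_{\nu,\delta}.$$

For fixed $\nu$, Taylor's formula gives $Y_{\nu,\delta}\to Q_\nu$. Let $\nu=\nu(\delta)$ tend to infinity so slowly that $n_\nu\delta\to0$ and $Y_{\nu,\delta}\to Q$. Then (5) gives $\exp Q\in\mathcal G$.

*Step 3: the inclusion $\mathcal D\subset\mathcal G$.* Let $\mathcal L$ be the set of limits of $(g_\delta-\mathrm{id})/\delta$ as $\delta\to0^+$, with $g_\delta\in\mathcal G$. Composition and reparametrization show that $\mathcal L$ is a convex cone, and it is closed by a diagonal argument. Thus $\mathcal V=\mathcal L\cap(-\mathcal L)$ is a closed linear space. It is invariant under $g_*$ whenever $g,g^{-1}\in\mathcal G$.

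The space $\mathcal V$ contains the linear fields. By Step 2, it contains each complete quadratic field $Q$. Differentiating $(\exp tQ)_*Y$ at $t=0$ shows that it is also invariant under $Y\mapsto[Q,Y]$.

Complete fields span all quadratic fields. Indeed, $x_ix_l\partial_k$ is complete unless $i=l=k$, and the complete fields $(x_1\pm x_2)^2(\partial_1\mp\partial_2)$ have sum $2(x_1^2+x_2^2)\partial_1-4x_1x_2\partial_2$. The other coordinates are treated in the same way. Now

$$[x_1^2\partial_2,\ x_1x_2\partial_1+x_2^2\partial_2]=x_1^3\partial_1,\qquad [x_1^2\partial_1,\ x_1^n\partial_1]=(n-2)x_1^{n+1}\partial_1.$$

By $(*)$, the space $\mathcal V$ contains all polynomial fields vanishing at $0$. Being closed, it contains all smooth fields vanishing at $0$.

By (5), $\mathcal G$ contains the flows of those fields that have compact support. By Lemma 1, the time-one map of a time-dependent field $Y_t$ is the limit of $\exp(Y_1/n)\circ\dots\circ\exp(Y_{1/n}/n)$. Hence $\mathcal D\subset\mathcal G$.

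*Step 4: return to a fixed scale.* We use the classical limits of Koenigs and Poincaré. With $U_\pm$ from (10), put

$$C_k(x)=2^{k+1}U_-(2^{-k}x),\qquad C_k'(x)=2^{k-1}U_+(2^{-k}x).$$

Then

$$2^nU_-^n=C_{n-1}\circ\dots\circ C_0,\qquad U_+^n(2^{-n}\,\cdot)=C_1'\circ\dots\circ C_n'.$$

On $B_{8\rho}$, the $k$-th factors are within $O(2^{-k})$ of the identity in each $C^r$ norm. Moreover,

$$\sum_k\sup_{B_{8\rho}}\|DC_k-I\|\le32M\rho=\tfrac14,$$

and the same bound holds for the $C_k'$. So all partial compositions map $B_{4\rho}$ into $B_{6\rho}$, with derivatives within $e^{1/4}-1<\frac13$ of $I$.

By Lemma 1, the two sequences converge on $B_{4\rho}$, with all derivatives, to maps $g_-$ and $g_+$. These fix $0$ and are embeddings of $B_{3\rho}$. The contraction principle gives $g_+(B_{2\rho})\supset B_\rho$.

Use Lemma 2 to extend $f$ and $g_\pm|_{B_{3\rho}}$ to elements of $\mathcal D$. By Step 3, there are words $U_\delta$ whose rescalings converge to $g_+^{-1}\circ f\circ g_-^{-1}$. This map sends $g_-(X)$ into $B_{2\rho}$. Therefore the words $U_+^n\circ U_{2^{-n}}\circ U_-^n$ converge to $f$ in every $C^r(X)$. $\square$

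**Definition 4.** A layer (2), with fixed weights, thresholds and $\beta$, is *$R$-universal* if the following holds. Let $\Omega\subset\mathbb R^s$ be a box and $f$ an embedding of $\Omega$, with $\operatorname{diam}\Omega\le R$ and $\operatorname{diam}f(\Omega)\le R$. Then, for every $r\ge0$ and $\varepsilon>0$, there are $q>0$, $m\in\mathbb N$ and $c\in\mathbb R^s$ such that

$$\|N_q^{(m)}+c-f\|_{C^r(\Omega)}<\varepsilon. \tag{13}$$

We now state the main result.

**Theorem 3.** *Let $s\ge2$, $\beta,R>0$ and $0<\eta_0<1$. There is an open set $\mathcal W$ of weights $(W,K,k_0)$, meeting $\{k_0=0\}$, with the following properties for arbitrary thresholds.*

*(i) Almost every layer in $\mathcal W$ is $R$-universal. More precisely, this holds whenever the entries of $W,K,k_0$ are algebraically independent over $\mathbb Q$. It also holds when $k_0=0$ and the entries of $W,K$ are algebraically independent.*

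*(ii) For such a layer and any $\Omega,f,r,\varepsilon$ as in Definition 4, the values of $\ln q$ for which (13) can be achieved have positive lower density.*

*(iii) The map $N_q-\mathrm{id}$ has Lipschitz constant less than $\eta_0$. In particular, $N_q$ is a diffeomorphism of $\mathbb R^s$.*

**Proof.** Take $\mathcal U$ and $M$ from Proposition 2 and $\rho$ from Theorem 2. Let $\mathcal W$ be defined by

$$\det W\ne0,\qquad \|W\|\|W^{-1}\|<2,\qquad \beta R\|W\|<\rho,\qquad (\beta WK,\beta Wk_0)\in\mathcal U.$$

This set is open and meets $\{k_0=0\}$. Since $D(N_q-\mathrm{id})=W^{-1}A\operatorname{diag}(\sigma')W$, we obtain (iii).

By Proposition 2, a nontrivial integer combination of the durations is $\beta^{-1}$ times a rational function of the weights with rational coefficients. This function is not identically zero, even for $k_0=0$. It therefore cannot vanish under either independence hypothesis, and $(A,b)$ is nonresonant.

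Fix $x_0\in\Omega$, and put $\Lambda=\beta W$, $z_0=\Lambda x_0+\beta\omega$ and $L=\ln q$. By (6),

$$N_q^{(m)}(x)-N_q^{(m)}(x_0)=\Lambda^{-1}\big(F^m(z_0+\Lambda(x-x_0)-L\mathbf 1)-F^m(z_0-L\mathbf 1)\big).$$

The map $y\mapsto\Lambda\big(f(x_0+\Lambda^{-1}y)-f(x_0)\big)$ fixes $0$ and embeds $\Lambda(\Omega-x_0)\subset B_\rho$ into $B_\rho$. Approximate it by a word using Theorem 2, and apply Proposition 1 to that word. With $c=f(x_0)-N_q^{(m)}(x_0)$, this proves (i) and (ii). $\square$

We continue with complex-valued approximation. Write $\pi_{\mathbb C}(z)=z_{s-1}+\mathrm i z_s$.

**Theorem 4.** *Let $\Omega\subset\mathbb R^d$ be a box, let $M_0>0$, and put $R=\operatorname{diam}\Omega+2M_0+1$. Let $N_q$ be an $R$-universal layer with $s$ neurons.*

*(i) If $s=d+2$, every $f\in C(\Omega,\mathbb C)$ with $|f|\le M_0$ is a uniform limit of functions $\pi_{\mathbb C}N_q^{(m)}(x,0,0)+c$.*

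*(ii) If $s=d\ge2$ and $1\le p<\infty$, every measurable $f:\Omega\to\mathbb R^d$ with $|f|\le M_0$ is an $L^p$ limit of maps $N_q^{(m)}+c$. In particular, the functions $\pi_{\mathbb C}N_q^{(m)}+c$ approximate every measurable complex-valued $f$ with $|f|\le M_0$.*

*(iii) The number $d$ in (ii) is optimal. Iterated residual layers with fewer than $d$ neurons cannot approximate any nonzero multiple of $|x|^2$ in $L^1(\Omega)$. This remains true with arbitrary state dimension, arbitrary affine input and output maps, and all parameters trained.*

**Proof.** (i) We may assume that $f$ is smooth on $\mathbb R^d$. Identify $\mathbb C$ with $\mathbb R^2$, and apply (13) to the embedding $(x,y)\mapsto(x,y+f(x))$ of $\Omega\times[0,\frac12]^2$.

(ii) Up to a small $L^p$ error, $f$ is constant on finitely many disjoint closed cubes that fill all but a small part of $\Omega$. We may take its values there to be distinct interior points of $B_{M_0}$. Map $\Omega$ into the interior of this ball by a dilation and a translation. Then apply compactly supported diffeomorphisms of the open ball that contract each cube toward its center and carry the centers to the prescribed values. The latter is possible because $d\ge2$. The result is an embedding into $B_{M_0}$ that is $L^p$-close to $f$, and (13) applies to it.

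(iii) There is a unit vector $v\in\mathbb R^d$ whose image under the linear part of the input map is orthogonal to every $w_i$. The layer commutes with translation by this image. Each approximant $g$ therefore satisfies $\partial_v^2g=0$. Along a subsequence the vectors $v$ converge, so any $L^1$ limit satisfies such an equation in the sense of distributions. However, $\partial_v^2|x|^2=2$. $\square$

If a scalar output factor is allowed, the bound $M_0$ can be dropped. One frozen layer then gives dense subsets of $C(\Omega,\mathbb C)$ in (i) and of $L^p(\Omega,\mathbb C)$ in (ii).

**Remark 2.** The iterated MNN of [7] has no residual connection. As $\delta\to0$,

$$\frac2{\beta\delta}\,\tilde\psi_q\big(\delta x_i+\beta^{-1}\ln q\big)\to x_i$$

with all derivatives on compact sets. Once $q$ and $m$ are chosen, the residual connection can thus be replaced by $s$ further neurons, whose weights depend on the required accuracy. Hence that architecture, with $2s$ neurons and an output bias, is dense in $L^p(\Omega,\mathbb R^s)$ for every box $\Omega\subset\mathbb R^s$.

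**Remark 3.** In the plane, universal layers are common and can be written down. Let $W=I$ and $k_0=0$. Suppose that $K$ satisfies (11), that $K_{11}K_{22}<0$, and that its entries are algebraically independent. By Lemma 5 and the proof of Theorem 3, for each sufficiently large $h$ the layer $x+hK\tilde\psi_q(x)$ is $R$-universal for some $R>0$. By the Lindemann–Weierstrass theorem, one example is

$$K=\begin{pmatrix}e&-e^{\sqrt2}\\ e^{\sqrt5}&-e^{\sqrt3}\end{pmatrix}.$$

Up to exchanging the two coordinates, a standard Gaussian matrix satisfies these conditions with probability $1/16$.

Some restriction on the weights is necessary. If $W$ and $K$ have positive entries, every iterate preserves the coordinatewise order, so the layer is not universal.

For wide random layers, the restriction disappears once each neuron has its own activation parameter.

**Theorem 5.** *Let $s\ge2$ and $\beta,R>0$. Let $(w_i,k_i)$, $i\ge1$, be independent and identically distributed in $\mathbb R^{2s}$, with an everywhere positive density and finite variance. Almost surely, there is an $n_0$ such that the following holds for all $n\ge n_0$ and all thresholds. For every $\Omega,f,r,\varepsilon$ as in Definition 4, the iterates of*

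$$x\mapsto x+\sum_{i=1}^nk_i\,\tilde\psi_{q_i}(\langle w_i,x\rangle+\omega_i)$$

*achieve (13) for suitable $q_1,\dots,q_n$, $m$ and $c$.*

**Proof.** The set $\mathcal W$ contains a product $\mathcal W_1\times[-2\delta,2\delta]^s$, with $\mathcal W_1$ open and nonempty. Almost surely, some $s$ neurons have $(W,K)\in\mathcal W_1$. Call these neurons active.

We claim that, for large $n$, the other $k_i$ have a signed sum $k_0$ with $\|k_0\|_\infty\le2\delta$. By the law of large numbers, there is an $\eta>0$ such that, for each $l\le s$, we can reserve $\lfloor\eta n\rfloor$ of them with

$$\|k_i-\delta e_l\|_\infty<\delta/(2s).$$

Averaging over signs shows that the unreserved ones have a signed sum $y$ with $|y|^2\le\sum|k_i|^2=O(n)$.

Now proceed in rounds. In each round, add to $y$ one reserved vector for every $l$, with sign opposite to that of $y_l$ (either sign if $y_l=0$). After a round, the norm is at most

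$$\max\big(\|y\|_\infty-\delta/2,\ 3\delta/2\big).$$

There are $\lfloor\eta n\rfloor$ rounds, which proves the claim.

Almost surely, all entries of all the weights are algebraically independent. Then so are the entries of $W,K,k_0$, and Theorem 3 supplies $q$, $m$ and $c$. Give the parameter $q$ to the active neurons. Let each other $q_i$ tend to $0$ or to $\infty$, according to whether its sign is positive or negative. These neurons together converge to the constant $k_0$, with all derivatives on compact sets. Since $m$ is fixed, (13) holds for suitable finite positive $q_i$. $\square$

## 5. Conclusions and Discussion

Iteration and a trainable activation function, both proposed in [7], can together replace the training of every hidden weight. For $d\ge2$, the least number of neurons with which an iterated residual layer is universal in $L^p(\Omega,\mathbb C)$ is exactly $d$. This number is the same whether all parameters are trained or the layer is frozen apart from $q$. The frozen layers that attain it have full measure in an open set, and they can be taken invertible.

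The results are qualitative and assume exact arithmetic. The depth in Proposition 1 is proportional to $\ln q$, and Theorem 1 gives no bound for the first suitable $q$. We therefore make no claim about efficient training, nor do we claim that $d+2$ is optimal for uniform approximation. Natural next problems are to bound the depth for almost every layer and to characterize all universal weights.

## Abbreviations

| Symbol | Description |
|---|---|
| ANN; MNN | Artificial neural network; multivariate neural network |
| $\tilde\psi_q$; $\sigma$ | Parameterized half-hyperbolic tangent; $\tanh(t/2)$ |
| $N_q^{(m)}$; $F$ | Iterated layer; normalized layer (6) |
| $\zeta$; $d_j$ | Polygonal path; durations of its legs |
| $\Phi_j$; $T_{j,\theta}$ | Crossing function; crossing operator |
| $\mathcal S(A,b)$ | Semigroup of the products (9) |
| $\mathcal U$; $\mathcal W$ | Open sets of pairs and of weights |

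## References

1. Cybenko, G. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Syst.* **1989**, *2*, 303–314.
2. Hornik, K.; Stinchcombe, M.; White, H. Multilayer feedforward networks are universal approximators. *Neural Netw.* **1989**, *2*, 359–366.
3. Maiorov, V.; Pinkus, A. Lower bounds for approximation by MLP neural networks. *Neurocomputing* **1999**, *25*, 81–91.
4. Ismailov, V.E. *Ridge Functions and Applications in Neural Networks*; American Mathematical Society: Providence, RI, USA, 2021.
5. Anastassiou, G.A. Approximation by neural networks iterates. In *Advances in Applied Mathematics and Approximation Theory*; Springer: New York, NY, USA, 2013; pp. 1–20.
6. Anastassiou, G.A. *Parametrized, Deformed and General Neural Networks*; Springer: Cham, Switzerland, 2023.
7. Karateke, S. Complex-valued multivariate neural network (MNN) approximation by parameterized half-hyperbolic tangent function. *Mathematics* **2025**, *13*, 453.
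8. Zhang, S.; Lu, J.; Zhao, H. On enhancing expressive power via compositions of single fixed-size ReLU network. In Proceedings of ICML, 2023; arXiv:2301.12353.
9. Liang, E.; Chen, M. How much can loops replace parameters? Sharp parameter–computation frontiers for looped neural networks. *arXiv* **2026**, arXiv:2612.29078.
10. Abadie, V.; Hutter, C.; Bölcskei, H. Recurrent neural networks approximate continuous functions. *arXiv* **2026**, arXiv:2606.20325.
11. Optimal all-time approximation and width separation in fixed ReLU recurrences. *arXiv* **2026**, arXiv:2612.30035.
12. Bournez, O.; Cohen, J.; Wurm, A. A universal uniform approximation theorem for neural networks. In Proceedings of MFCS, 2025.
13. Cai, Y. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. In Proceedings of ICML, 2024; arXiv:2305.12205.
14. Cai, Y. Achieve the minimum width of neural networks for universal approximation. In Proceedings of ICLR, 2023.
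15. Zhou, Q.; Zhou, X.; Yang, X.-S. Minimum block width for universal approximation by residual neural networks with inner width one. *arXiv* **2026**, arXiv:2607.04597.
16. Williams, E.; et al. Expressivity of neural networks with random weights and learned biases. In Proceedings of ICLR, 2025.
17. Yarotsky, D. Elementary superexpressive activations. In Proceedings of ICML, 2021.
18. Voronin, S.M. Theorem on the "universality" of the Riemann zeta-function. *Math. USSR Izv.* **1975**, *9*, 443–453.
19. Douady, A. Does a Julia set depend continuously on the polynomial? *Proc. Sympos. Appl. Math.* **1994**, *49*, 91–138.
20. Piftankin, G.N.; Treschev, D.V. Separatrix maps in Hamiltonian systems. *Russ. Math. Surv.* **2007**, *62*, 219–322.
21. Jurdjevic, V.; Sussmann, H.J. Control systems on Lie groups. *J. Differ. Equ.* **1972**, *12*, 313–329.
22. Andersén, E.; Lempert, L. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.* **1992**, *110*, 371–388.
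23. Cuchiero, C.; Larsson, M.; Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* **2020**, *2*, 901–919.
24. Turaev, D. Maps close to identity and universal maps in the Newhouse domain. *Commun. Math. Phys.* **2015**, *335*, 1235–1277.
25. Kuipers, L.; Niederreiter, H. *Uniform Distribution of Sequences*; Wiley: New York, NY, USA, 1974.
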